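# Least-Multiplier Descent: The Sharp Complexity of KKT Points in Moreau Envelope Based Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel problems with a weakly convex lower level are often relaxed by requiring the lower-level Moreau gap to be at most $\delta$. Lu (2025) stated that $O(\epsilon^{-4})$ stochastic oracle calls yield an $\epsilon$-accurate Karush–Kuhn–Tucker (KKT) point of this relaxation for $\delta=\epsilon$. We show that this statement is false and determine the true complexity. We give a first-order method that needs no constraint qualification and always uses $\tilde O(\epsilon^{-4})$ upper-level samples. When multipliers are bounded by $\Lambda$, it uses $\tilde O(\Lambda^3\epsilon^{-4})$ lower-level samples. We prove a matching lower bound for all randomized algorithms, for $\Lambda$ from $\delta^{-1/2}$ up to exponential size. At $\delta=\epsilon$, the complexity is $\tilde\Theta(\epsilon^{-11/2})$ for a strongly convex lower level. In general it is $\exp((3/2+o(1))\Delta/\epsilon)$, where $\Delta$ is the initial upper-level gap. We also determine the complexity with exact oracles, and when the level $\delta$ may be adjusted.

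## 1. Introduction

Hyperparameter tuning, data cleaning and meta-learning all seek the best outer decision subject to an inner learning problem being solved. With an upper-level (UL) loss $f$ and a lower-level (LL) loss $g$, the task is

$$\min_{x,y} f(x,y)\quad\text{s.t.}\quad y\in\arg\min_z g(x,z).\tag{1}$$

If $g(x,\cdot)$ is only weakly convex, even checking this constraint is intractable. The Moreau envelope reformulation (Gao et al., 2023; Liu et al., 2024) replaces it by a local condition. For $w=(x,y)$, its relaxation at level $\delta>0$ is

$$\min_w f(w)\quad\text{s.t.}\quad c(w)\le\delta,\qquad c(w):=g(x,y)-\min_z\Big\{g(x,z)+\frac{\|z-y\|^2}{2\gamma}\Big\}.\tag{2}$$

Theorem 1 of Lu (2025) states that the primal-dual method TSP finds an $\epsilon$-KKT point of (2), with $\delta=\epsilon$, in $O(\epsilon^{-4})$ samples. Its proof relies on a multiplier of size $O(1)$. However, $c$ is smooth and nonnegative, so $\|\nabla c\|=O(\sqrt\delta)$ on the feasible set. Balancing a UL gradient of constant size therefore takes a multiplier of size $\Omega(\delta^{-1/2})$. Section 4 shows that the theorem fails on a quadratic problem in two variables. This leaves the following question:

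*How many oracle calls are necessary and sufficient to find an approximate KKT point of (2)?*

### 1.1. Related Work

**Moreau Envelope Based Methods.** MEHA (Liu et al., 2024) finds stationary points of a penalized form of (2). The work closest to ours, besides Lu (2025), is Alcantara et al. (2026). Their deterministic method IVSP finds $\epsilon$-KKT points in $\tilde O(\epsilon^{-3})$ calls, for fixed $\delta$ and under a constraint qualification. They treat compact convex domains and arbitrary starting points, whereas we work on the whole space from a feasible point. Bai et al. (2026) study the limits of approximate KKT points of gap reformulations when multipliers diverge.

**Lower Bounds.** We use the chain function of Carmon et al. (2020), and the Bernoulli oracle and random rotation argument of Arjevani et al. (2023). Clipping the coupling between the two levels appears in Kwon et al. (2024). Gu et al. (2026) prove an $\Omega(\epsilon^{-6})$ bilevel bound, and Zhang et al. (2026) use a chain with two scales, as we do. These bilevel results concern hypergradients for a strongly convex LL, rather than the KKT system of (2).

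**Constrained Optimization without Constraint Qualifications.** Complexity guarantees in this setting typically give Fritz John points, which become KKT points when multipliers are bounded (Hinder & Ye, 2018; Jia & Grimmer, 2022; Li & Milz, 2026). Bolte et al. (2018) show that regularity holds at generic constraint levels in semialgebraic problems. Cortild et al. (2026) treat stochastic simple bilevel problems under a criterion without complementarity. Our primal step is the classical common descent step (Zoutendijk, 1960; Fliege & Svaiter, 2000).

*Table 1.* Oracle calls to reach an $\epsilon$-KKT point of (2). Lower bounds involving $\Lambda$ or $W$ hold in the range (7).

| Source | Setting | Exact oracle | Noisy oracle |
|---|---|---|---|
| Lu (2025) | $\delta=\epsilon$ | n/a | $O(\epsilon^{-4})$, refuted here |
| Alcantara et al. (2026) | fixed $\delta$, constraint qualification | $\tilde O(\epsilon^{-3})$ | n/a |
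| This work | multiplier bound $\Lambda$ | $\tilde\Theta(\Lambda\epsilon^{-2})$ | $\tilde\Theta(\Lambda^3\epsilon^{-4})$ |
| This work | $\delta=\epsilon$, strongly convex LL | $\tilde\Theta(\epsilon^{-5/2})$ | $\tilde\Theta(\epsilon^{-11/2})$ |
| This work | level free in $[\delta-W,\delta]$ | $\tilde\Theta(W^{-1}\epsilon^{-2})$ | $\tilde\Theta(W^{-3}\epsilon^{-4})$ |
| This work | $\delta=\epsilon$, no regularity | $e^{(1/2+o(1))\Delta/\epsilon}$ | $e^{(3/2+o(1))\Delta/\epsilon}$ |

### 1.2. Main Contributions of This Work

No algorithm attains the rate stated by Lu (2025) under that paper's assumptions. We replace that theorem by matching upper and lower bounds.

▶ We propose least-multiplier descent (LMD), which finds KKT points of (2) without coercivity, noisy function values or a constraint qualification. Its cost is logarithmic in the failure probability. It attains $\tilde O(\epsilon^{-4})$ for UL samples always, and for LL samples when multipliers are $O(1)$.

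▶ We prove that the cubic dependence on the multiplier is necessary. In particular, the exponent is $11/2$ even for a scalar, well-conditioned, strongly convex LL.

▶ Without regularity, we identify the leading constant in the exponent of the complexity.

Complete proofs are in the appendices.

## 2. Least-Multiplier Descent for Moreau Envelope Based Bilevel Optimization

Let $0<\epsilon\le\delta\le1$ and $0\le W\le\delta$. We accept a KKT point for any level in $I=[\delta-W,\delta]$, so $W=0$ is problem (2) itself. The method has one tuning parameter $\Lambda\ge1$. With $L$ the smoothness constant of $f$ and $g$, set

$$M=\max\{1,L(4+2\gamma L)\},\qquad \zeta=\frac{\epsilon}{16\Lambda},\qquad \eta=\frac{\zeta}{3M}.$$

At the iterate $w^r$, the method uses estimates satisfying

$$\|\hat a_r-\nabla f(w^r)\|\le\epsilon/16,\qquad\|\hat b_r-\nabla c(w^r)\|\le\zeta,\qquad|\hat c_r-c(w^r)|\le\zeta.\tag{3}$$

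They are computed from mini-batches and an inner SGD loop (Appendix A.2).

***Dual Update.*** Let $\Gamma_r(\theta)=(1-\theta)\hat a_r+\theta\Lambda\hat b_r$. We give the constraint the least weight that makes this vector small:

$$\theta_r=\min\big(\{\theta\in[0,1]:\|\Gamma_r(\theta)\|\le\epsilon/4\}\cup\{1\}\big),\qquad\lambda_r=\frac{\Lambda\theta_r}{1-\theta_r}\in[0,\infty].\tag{4}$$

***Primal Update.*** Let $\Gamma_r^\star$ be the point of least norm on the segment $\Gamma_r([0,\theta_r])$, and set

$$w^{r+1}=w^r-\eta\,\Gamma_r^\star/\|\Gamma_r^\star\|.\tag{5}$$

---

**Algorithm 1** Least-Multiplier Descent (LMD)

**for** $r=0,1,\dots,\lfloor8\Delta/(\eta\epsilon)\rfloor$ **do**

1. Obtain the estimates (3) and compute $\theta_r,\lambda_r$ by (4).
2. Let $t_r$ be the point of $I$ nearest to $\hat c_r$.
3. If $\lambda_r\le\Lambda$ and $\lambda_r(|\hat c_r-t_r|+\zeta)\le\epsilon$, return $(w^r,\lambda_r,t_r)$.
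4. If $\hat c_r>\delta+\epsilon/2$, stop and report failure.
5. Update $w^{r+1}$ by (5).

---

If $\theta_r=0$, line 3 returns. Otherwise $\|\Gamma_r^\star\|\ge\epsilon/4$, so (5) is well defined.

## 3. Theoretical Convergence Results

### 3.1. Assumptions

A1. (Smoothness) $\nabla f$ and $\nabla g$ are $L$-Lipschitz, and $g(x,\cdot)$ is $\rho$-weakly convex with $2\gamma\rho\le1$.

A2. (Boundedness) $f(w^0)-\inf f\le\Delta$, where $\Delta>0$.

A3. (Initialization) $c(w^0)\le\delta/2$.

A4. (Oracle) A call uses fresh randomness and returns an unbiased estimate of $\nabla f(w)$ or $\nabla g(w)$ with variance at most $\sigma^2$. By $\sigma=0$ we mean exact gradients and values.

*Remark 1.* Some feasibility assumption is unavoidable, since $g(x,y)=y$ has $c\equiv\gamma/2$. By Lemma 3, $c\le\gamma\|\nabla_yg\|^2$. So if $g(x^0,\cdot)$ is bounded below, SGD reaches A3 with any fixed confidence in $O(\delta^{-2})$ calls (Ghadimi & Lan, 2013). The gap $\Delta$ is then measured at that point.

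### 3.2. Oracle Complexity of Finding KKT Points

*Definition of $(\epsilon,t)$-KKT Points* (as in Lu, 2025). A pair $(w,\lambda)$ with $\lambda\ge0$ is an $(\epsilon,t)$-KKT point if

$$\|\nabla f(w)+\lambda\nabla c(w)\|\le\epsilon,\qquad c(w)-t\le\epsilon,\qquad\lambda|c(w)-t|\le\epsilon.$$

An algorithm *succeeds* if its output is such a point for some $t\in I$.

*Definition of $\Lambda$-Regularity.* The problem is $\Lambda$-regular if

$$\|\nabla f(w)+\lambda\nabla c(w)\|>\epsilon\lambda/\Lambda\quad\text{whenever}\quad\lambda>\Lambda,\quad f(w)\le f(w^0),\quad\delta/2\le c(w)\le\delta.$$

In words, approximate Fritz John points near the boundary have multipliers at most $\Lambda$.

We treat $L,\gamma,\sigma,\Delta$ as constants and write

$$\mathcal N(\Lambda)=\Lambda\epsilon^{-2}\,(1+\sigma^2\Lambda^2\epsilon^{-2}).\tag{6}$$

**Theorem 1** (*Upper Bound*). *Suppose A1–A4 hold and let $\beta\in(0,1/2)$. Let $\Lambda\ge1$ satisfy at least one of the following:*

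*(a) the problem is $\Lambda$-regular;*

*(b) $\Lambda W\ge2\Delta$;*

*(c) $\Lambda\ge4e^{\Delta/(2\epsilon)}$.*

*Then LMD succeeds with probability at least $1-\beta$. It makes $O(\mathcal N(\Lambda)\log\frac{\Lambda}{\epsilon\beta})$ LL calls and $O(\mathcal N(1)\log\frac1{\epsilon\beta})$ UL calls.*

Call a class of problems *$N$-hard* if every randomized algorithm with at most $N$ calls succeeds with probability at most $1/4$ on some member. Let $\mathcal P$ consist of the problems that satisfy A1–A4 and have the following additional properties:

- $y$ is scalar, and $f$ and $g(x,\cdot)$ are coercive;
- the UL oracle is exact;
- the LL oracle also returns an unbiased value of $g$ with variance at most $\sigma^2$.

These problems meet the smoothness, coercivity and bounded-variance assumptions of Lu (2025).

**Theorem 2** (*Lower Bound*). *There is a numerical constant $L_0$ with the following property. Fix $\gamma=1$, $L\ge L_0$, $\Delta\ge1$, $\sigma\ge0$ and $\alpha\in(0,1/10]$. There are $a_0,\delta_0>0$ such that, for all $\epsilon\le\delta\le\delta_0$, all $W\in[0,\delta]$ and all*

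$$\delta^{-1/2}\le\Lambda\le\min\big\{\alpha\Delta/W,\ e^{(1-8\alpha)\Delta/(2\epsilon)}\big\},\tag{7}$$

*(a) the problems in $\mathcal P$ with a $\frac34$-strongly convex LL are $a_0\mathcal N(\delta^{-1/2})$-hard;*

*(b) the $6\Lambda$-regular problems in $\mathcal P$ are $a_0\mathcal N(\Lambda)$-hard;*

*(c) the problems in $\mathcal P$ with a strictly convex LL are $a_0\epsilon^2\mathcal N(\Lambda)$-hard.*

**Corollary 1.** *Fix the constants as in Theorem 2, and let $W=0$ and $\delta=\epsilon\to0$. Let $N^\star$ be the worst-case number of calls needed to succeed with probability $2/3$. Under A1–A4,*

$$\log N^\star\sim\frac{3\Delta}{2\epsilon}\quad(\sigma>0),\qquad\log N^\star\sim\frac{\Delta}{2\epsilon}\quad(\sigma=0).$$

*The same holds if the LL is required to be strictly convex. If the LL is $\mu$-strongly convex for a fixed $\mu\in(0,3/4]$, then $N^\star=\tilde\Theta(\epsilon^{-11/2})$ for $\sigma>0$ and $N^\star=\tilde\Theta(\epsilon^{-5/2})$ for $\sigma=0$.*

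*Remark 2.* The UL count in Theorem 1 is optimal up to its logarithm. For $g\equiv0$, a KKT point is a stationary point of $f$, which takes $\Omega(\epsilon^{-4})$ noisy gradients (Arjevani et al., 2023).

### 3.3. Proof Sketch

***Descent Lemma.*** Write $c_r=c(w^r)$ and $F_\theta=(1-\theta)f+\theta\Lambda c$. Each step decreases a whole family of merit functions.

**Lemma 1.** *Suppose (3) holds at iteration $r$ and LMD takes a step. Then $|c_{r+1}-c_r|\le\zeta$, $c_{r+1}\le\delta+\epsilon$, and*

$$F_\theta(w^{r+1})\le F_\theta(w^r)-\eta\epsilon/8\qquad\text{for all }\theta\in[0,\theta_r].\tag{8}$$

***Bounding the Dual Variable.*** The multipliers need not be uniformly bounded. What we can bound is their integral over the levels that the trajectory crosses.

**Lemma 2.** *Suppose (3) holds at every iteration. Then every step with $c_{r+1}>c_r$ has $\lambda_r<\infty$, and*

$$\sum_{r:\,c_{r+1}>c_r}\lambda_r(c_{r+1}-c_r)\le\Delta.\tag{9}$$

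The method passes a level $t$ without returning only if the multiplier there exceeds about $\min\{\Lambda,\epsilon/\operatorname{dist}(t,I)\}$. Under (b) or (c) of Theorem 1, this function has integral at least $\Delta$.

***Hard Instances.*** We design a scalar LL whose multipliers follow this same profile. A coupling term then places a hard function $k(x)$ in the Lagrangian at every KKT point. Smoothness limits the range of $k$ to $O(\sqrt\delta)$, which is too small for one long chain. We therefore cut the chain into blocks and pass the decrease from each finished block to the UL loss.

## 4. An Illustrative Example

Let $f=\frac12x^2+\frac12(y-1)^2$, $g=\frac12y^2$ and $\gamma=1$, with exact oracles. Then $c=y^2/4$, and the $y$-derivative of the Lagrangian is $y-1+\lambda y/2$.

We use the notation and equation numbers of Lu (2025) in this section. If the feasibility guarantee (13b) holds, then $\sum_{r<T}c(w^r)\le2\epsilon T$. The dual update (7a)–(7c) of TSP has $h^1=0$ and satisfies

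$$h^{r+1}\le(1-\theta)h^r+\theta c(w^r),\qquad\lambda^{r+1}\le\lambda^r+\mu\tau(h^{r+1})_+.$$

Hence $\sum_{r<T}(h^{r+1})_+\le2\epsilon T$. The prescribed step sizes have $\mu\tau=O(1/T)$, so $\lambda^r\le\lambda^1+O(\epsilon)$. The average of $|y^r|$ is $O(\sqrt\epsilon)$. For any fixed $\lambda^1$, the average stationarity residual is therefore at least $1-O(\sqrt\epsilon)$, and (13a) fails.

Changing the algorithm does not help. Under (13a) and (13b), Markov's inequality shows that a random iterate is a $(5\epsilon,t)$-KKT point with $t=c(w^r)\le5\epsilon$, with probability at least $3/4$. Theorem 2(b), with accuracy, level and width all equal to $5\epsilon$, shows that this takes $\Omega(\epsilon^{-7})$ noisy calls.

## 5. Concluding Remarks

The cost of a KKT point of (2) is governed by the size of its multiplier, and only the LL sample count depends on that size. Our bounds match up to one logarithm in the range (7), and up to a factor $1+o(1)$ in the exponent in general.

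Unlike TSP, LMD uses large batches and an inner loop. Our lower bounds use a high-dimensional UL variable, and they do not cover Lipschitz Hessians or smooth individual samples. Sharp rates under those assumptions are left open.

# A. Preliminaries

## A.1. The Moreau Gap

For $w=(x,y)$, let $\psi(\cdot)=g(x,\cdot)+\|\cdot-y\|^2/(2\gamma)$, and let $z=z(w)$ be its minimizer. The following facts are standard.

**Lemma 3.** *Under A1, $y-z=\gamma\nabla_yg(x,z)$ and $\nabla c(w)=\nabla g(x,y)-\nabla g(x,z)$. Moreover, $\nabla c$ is $M$-Lipschitz, and*

$$\frac{\|y-z\|^2}{4\gamma}\le c\le\frac{L+1/\gamma}2\|y-z\|^2,\qquad c\le\gamma\|\nabla_yg(w)\|^2,\qquad\|\nabla c\|^2\le2Mc.$$

*Proof.* The function $\psi$ is $\frac1{2\gamma}$-strongly convex and $(L+\frac1\gamma)$-smooth, and $c=\psi(y)-\psi(z)$. This gives the bounds on $c$. The two identities follow from $\nabla\psi(z)=0$ and Danskin's theorem.

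By strong convexity, $\|z(w)-z(w')\|\le2\gamma(L+1/\gamma)\|w-w'\|$. So $\nabla c$ has Lipschitz constant at most $L+L(3+2\gamma L)\le M$. The last inequality holds for every nonnegative $M$-smooth function. ∎

## A.2. Estimating the Gap and Its Gradient

**Lemma 4.** *Let $c(w)\le2$ and $\zeta,\beta'\in(0,1/2)$. With probability at least $1-\beta'$, both $c(w)$ and $\nabla c(w)$ can be estimated within $\zeta$ from $O(\zeta^{-2}\log(1/\beta'))$ stochastic gradients. The same holds for $\nabla f(w)$. If $\sigma=0$, then $O(\log(1/\zeta))$ calls suffice.*

*Proof.* Here $C$ denotes constants depending on $L,\gamma,\sigma$. The ball of radius $\sqrt{8\gamma}$ around $y$ contains $z$. On this ball, $\nabla\psi$ and $\nabla_yg(x,\cdot)$ are bounded by $C$.

Run projected SGD on $\psi$ over the ball with steps $2\gamma/i$. The mean squared distances to $z$ satisfy $e_{i+1}\le(1-2/i)e_i+C/i^2$, so $e_{n+1}\le C/n$ by induction. Let $\hat z$ be the result after $n$ steps.

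Let $\hat\nabla$ denote a fresh oracle call, and let $\upsilon$ be uniform on $[0,1]$. Average $n$ independent copies of

$$\Big(\hat\nabla g(x,y)-\hat\nabla g(x,\hat z),\quad\big\langle\hat\nabla_yg(x,\hat z+\upsilon(y-\hat z)),\,y-\hat z\big\rangle-\frac{\|y-\hat z\|^2}{2\gamma}\Big).$$

Given $\hat z$, each copy has variance at most $C$. Its mean is $(\nabla g(x,y)-\nabla g(x,\hat z),\ \psi(y)-\psi(\hat z))$, which is within $C\|\hat z-z\|$ of $(\nabla c,c)$. The average thus has mean squared error at most $C/n$. For $n=O(\zeta^{-2})$, its error is at most $\zeta/3$ with probability at least $3/4$.

Following Nemirovski & Yudin (1983), repeat this $O(\log(1/\beta'))$ times. Select a result within $2\zeta/3$ of more than half of the results. By Hoeffding's inequality, with probability at least $1-\beta'$ more than half have error at most $\zeta/3$. In that case a selection exists, and every selection has error at most $\zeta$.

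For $\nabla f$, apply the same selection to plain averages. For $\sigma=0$, gradient descent on $\psi$ converges linearly and $\psi(y)-\psi(\hat z)$ is evaluated directly. ∎

# B. Convergence Analysis

## B.1. Proof of Lemma 1

Line 4 did not stop, so $c_r\le\delta+\epsilon/2+\zeta\le2$. Lemma 3 then gives $\|\nabla c(w^r)\|\le2\sqrt M$. Hence

$$|c_{r+1}-c_r|\le2\sqrt M\eta+M\eta^2/2\le\zeta,$$

and $c_{r+1}\le\delta+\epsilon$.

Let $\theta\in[0,\theta_r]$. The least-norm property gives $\langle\Gamma_r(\theta),\Gamma_r^\star\rangle\ge\|\Gamma_r^\star\|^2$, and $\|\Gamma_r^\star\|\ge\epsilon/4$. By (3), $\|\nabla F_\theta(w^r)-\Gamma_r(\theta)\|\le\epsilon/16$. Since $F_\theta$ is $\Lambda M$-smooth,

$$F_\theta(w^{r+1})-F_\theta(w^r)\le-\eta\Big(\frac\epsilon4-\frac\epsilon{16}-\frac{\epsilon}{96}\Big)\le-\frac{\eta\epsilon}8.\qquad∎$$

## B.2. Proof of Lemma 2

If $\theta_r=1$, then (8) with $\theta=1$ shows that $c$ decreases. If $\theta_r<1$, dividing (8) at $\theta_r$ by $1-\theta_r$ gives

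$$\lambda_r(c_{r+1}-c_r)\le f(w^r)-f(w^{r+1}).$$

By (8) with $\theta=0$, the right side is positive at every step. Its sum over all steps is at most $\Delta$. ∎

## B.3. Proof of Theorem 1

**Oracle calls.** There are $O(\Lambda\epsilon^{-2})$ iterations. In each, compute $\hat b_r$ and $\hat c_r$ by Lemma 4.

Estimate $\nabla f$ within $\epsilon/32$ only once every $\lfloor\Lambda\rfloor$ iterations. In between, $\nabla f$ changes by at most $L\Lambda\eta\le\epsilon/48$, so the stored estimate satisfies (3). There are $O(\epsilon^{-2})$ such estimates.

Divide a failure probability of $\beta/2$ equally among the estimates of each kind. As long as all earlier estimates were accurate, A3 and Lemma 1 give $c_r\le\delta+\epsilon\le2$, so Lemma 4 applies. This proves the call counts and shows that (3) holds throughout with probability at least $1-\beta$. We work on that event.

**Stationarity.** If $\theta_r<1$, then $\|\nabla F_{\theta_r}(w^r)\|\le\epsilon/2$. Dividing by $1-\theta_r$ gives

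$$\|\nabla f(w^r)+\lambda_r\nabla c(w^r)\|\le\frac\epsilon2\Big(1+\frac{\lambda_r}\Lambda\Big).\tag{10}$$

At a returned point, $\lambda_r\le\Lambda$, so this is at most $\epsilon$.

**Constraint violation and slackness.** If $\hat c_r\le\delta$, then $t_r\ge\hat c_r$ and $c_r-t_r\le\zeta$. Otherwise $t_r=\delta$ and $c_r-t_r\le\epsilon$. The test in line 3 and (3) give $\lambda_r|c_r-t_r|\le\epsilon$.

**Termination.** Each step lowers $f$ by at least $\eta\epsilon/8$, so the method stops at line 3 or line 4. Suppose it stops at line 4. The final value of $c$ then exceeds $\delta+\epsilon/4$. So the intervals $[c_r,c_{r+1}]$ of the increasing steps cover $[\delta/2,\delta+\epsilon/4]$.

At each such step the test in line 3 failed. For $t\in[c_r,c_{r+1}]$, we have $|\hat c_r-t_r|+\zeta\le\operatorname{dist}(t,I)+3\zeta$. Whichever part of the test failed, it follows that

$$\lambda_r>\frac{\epsilon}{\operatorname{dist}(t,I)+\epsilon/\Lambda}\qquad\text{for all }t\in[c_r,c_{r+1}].\tag{11}$$

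In case (a), take an increasing step whose interval contains $\delta$. Then $\delta/2\le c_r\le\delta$, $f(w^r)\le f(w^0)$ and $\Lambda<\lambda_r<\infty$. So (10) contradicts regularity.

For the other cases, (9) and (11) give

$$\Delta>\int_{\delta/2}^{\delta+\epsilon/4}\frac{\epsilon\,dt}{\operatorname{dist}(t,I)+\epsilon/\Lambda}\ge\max\Big\{\frac{\Lambda W}2,\ 2\epsilon\log\Big(1+\frac\Lambda4\Big)\Big\}.$$

The two lower bounds come from the ranges $[\delta-W/2,\delta]$ and $[\delta-\epsilon/4,\delta+\epsilon/4]$. This contradicts each of (b) and (c). ∎

# C. Lower Bounds

Let $\gamma=1$ and $q=\sqrt{2\delta}$. "For small $\delta$" means for $\delta\le\delta_0(\alpha,\Delta)$. In C.1–C.3, $O(\cdot)$ hides only numerical constants. The construction has real parameters $\nu,B$ and an integer parameter $S$ with

$$\nu\ge1,\qquad B\le q/4,\qquad\epsilon q\le\nu B\le1,\qquad1\le S\le1/q.\tag{12}$$

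## C.1. A Long Chain with Small Range

We use the link of Carmon et al. (2020):

$$H(a,b)=\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b),\qquad\Phi(b)=\int_{-\infty}^be^{(1-t^2)/2}\,dt,$$

where $\Psi(a)=\exp(1-(2a-1)^{-2})$ for $a>1/2$ and $\Psi(a)=0$ otherwise. These formulas give the following properties.

- $|H|$, $\|\nabla H\|$ and $\|\nabla^2H\|$ are at most a numerical constant $K\ge1$.
- $H$ and $\nabla H$ vanish when $|a|\le1/2$.
- $H$ is nonincreasing in each argument.
- $\partial_bH\le-1$ when $|a|\ge1\ge|b|$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and has $|\chi'|\le2$. Fix a smooth nondecreasing $\Xi:\mathbb R\to[-2,2]$ with bounded derivatives that vanishes on $[-\frac12,\frac12]$ and has $\Xi'(s)\ge1$ for $1\le|s|\le2$. Put

$$h=\frac{6\epsilon}{\alpha\nu},\qquad\ell=qh,\qquad\bar\ell=\sqrt{\nu B},\qquad n=\Big\lfloor\frac B{4Kh\ell}\Big\rfloor,\qquad T=Sn.$$

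By (12), $\epsilon/\bar\ell\le\delta^{1/4}$. Hence, for small $\delta$,

$$h\le1,\qquad\max\{\ell,3\epsilon\}\le\bar\ell\le1,\qquad8Kh\bar\ell\le B,\qquad n\ge1.\tag{13}$$

Split $\{1,\dots,T\}$ into $S$ consecutive blocks of length $n$. Give an index $l$ in block $i$ the scale $\ell_l=\max\{\ell,2^{l-in}\bar\ell\}$. Then $\ell_l\le2\ell_{l-1}$ for $l\ge2$, and $\ell_{in}=\bar\ell$.

For $v\in\mathbb R^T$, let $\bar v_l=v_l/\ell_l$, $\bar v_0=1$ and $s_i=\bar v_{in}$. Define

$$k_i(v)=h\sum_{l\in\text{block }i}\ell_l\,H(\bar v_{l-1},\bar v_l)\quad(i\le S),\qquad k_{S+1}=0.$$

The coordinate $s_i$ switches from one block to the next. Set $\bar k_1=k_1$ and

$$\bar k_{i+1}=\chi(s_i)\bar k_i+(1-\chi(s_i))k_{i+1},\qquad\bar k=\bar k_{S+1},\qquad\bar f=-5\nu B\sum_{i=1}^S\Xi(s_i).$$

Let $\Pi_j$ set all coordinates after the $j$th to zero. Two functions *agree at $v$* if their values and gradients at $v$ coincide.

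**Lemma 5.** *For small $\delta$, the following hold.*

*(i) $|\bar k|\le B/2$, $\|\nabla\bar k\|=O(1)$ and $\|\nabla^2\bar k\|=O(1/q)$. Also $|\bar f|\le10S\nu B$ and $\|\nabla^2\bar f\|=O(1)$.*

*(ii) If $|v_T|\le\ell/2$ and $\nu'\in[\alpha\nu/2,2\nu]$, then some $j$ has $|v_j|\le2$ and $\partial_j(\bar f+\nu'\bar k)(v)\le-3\epsilon$.*

*(iii) Suppose $|v_l|\le\ell/2$ for all $l>j$. Then $\bar f$ agrees with $\bar f\circ\Pi_j$ at $v$, and $\bar k$ agrees with $\bar k\circ\Pi_{j+1}$ at $v$. The function $\bar k\circ\Pi_{j+1}-\bar k\circ\Pi_j$ has value $O(h\ell)$ and gradient $O(h)$ at $v$.*

*Proof.* Write $\bar k=\sum_i\varpi_ik_i$. The weight vector $\varpi$ is affine in each $\chi(s_i)$, and it is a probability vector whenever these lie in $[0,1]$. Its partial derivative in $\chi(s_i)$ is therefore a difference of two probability vectors. Each mixed second derivative is a signed sum of four.

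(i) By (13), $|k_i|\le Kh(n\ell+2\bar\ell)\le B/2$. Each coordinate occurs in at most two links, so

$$\|\nabla k_i\|=O(h\sqrt n)=O(\sqrt{B/q}),\qquad\|\nabla^2k_i\|=O(h/\ell)=O(1/q).$$

The weights depend on only $S$ coordinates, each at scale $\bar\ell$. The product rule gives

$$\|\nabla\bar k\|=O\Big(\sqrt{B/q}+\frac{B\sqrt S}{\bar\ell}\Big),\qquad\|\nabla^2\bar k\|=O\Big(\frac1q+\frac{\sqrt{SB/q}}{\bar\ell}+\frac{SB}{\bar\ell^2}\Big).$$

By (12) these are $O(1)$ and $O(1/q)$. The Hessian of $\bar f$ is diagonal with entries $O(\nu B/\bar\ell^2)=O(1)$, and $|\Xi|\le2$ bounds $|\bar f|$.

(ii) The function $\bar f$ and all $k_i$ are nonincreasing in every coordinate. Let $i$ be the last index with $|s_i|>1$, or $i=0$ if there is none. Since $|s_S|\le1/2$, we have $i<S$.

Suppose $i\ge1$ and $|s_i|<2$, and take $j=in$. Differentiating the weights contributes at most $2B/\bar\ell$ to $\partial_j\bar k$. Therefore

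$$\partial_j(\bar f+\nu'\bar k)\le(-5+4)\nu B/\bar\ell=-\bar\ell\le-3\epsilon.$$

Otherwise $\varpi_{i+1}=1$. All weights are then at an extreme value, so their gradients vanish. Let $j$ be the first index of block $i+1$ with $|\bar v_j|\le1$, which exists because $|s_{i+1}|\le1$. Then $|\bar v_{j-1}|\ge1$, so $\partial_j(\bar f+\nu'\bar k)\le-\nu'h\le-3\epsilon$.

In both cases $|v_j|\le2\bar\ell\le2$.

(iii) For $l>j$ we have $|\bar v_l|\le1/2$. So all links with index at least $j+2$ agree with zero at $v$. For $in>j$, the functions $\chi(s_i)$ and $\Xi(s_i)$ agree with $1$ and $0$. The same holds after either truncation, which proves the first two claims.

The difference vanishes if $j=T$. Otherwise, with $i$ the block of $j+1$, it agrees at $v$ with

$$\varpi_i\,h\ell_{j+1}\big[H(\bar v_j,\bar v_{j+1})-H(\bar v_j,0)\big].$$

Its absolute value is at most $Kh|v_{j+1}|=O(h\ell)$, and its gradient is $O(h+h\ell\sqrt S/\bar\ell)$. Finally, $\ell^2S\le h\ell\le B\le\bar\ell^2$. ∎

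## C.2. Embedding the Chain in a Bilevel Problem

The UL variable is $(x,u)\in\mathbb R^d\times\mathbb R$, and $y\in\mathbb R$. Let $U\in\mathbb R^{d\times T}$ have orthonormal columns $U_1,\dots,U_T$. Set

$$k(x)=-\frac B2+\chi\Big(\frac{\|x\|}R\Big)\bar k(U^\top x),\qquad f_0(x)=\frac\epsilon4\|x\|^2+\chi\Big(\frac{\|x\|}R\Big)\bar f(U^\top x).$$

Then $-B\le k\le0$. The cutoff has gradient $O(1/R)$ and Hessian $O(1/R^2)$. So we can choose $R\ge1$, independently of $d$ and $U$, large enough that:

- $\|\nabla k\|=O(1)$, $\|\nabla^2k\|=O(1/q)$ and $\|\nabla^2f_0\|=O(1)$;
- $\|\nabla f_0(x)+\nu'\nabla k(x)\|>\epsilon$ whenever $\|x\|\ge R$ and $0\le\nu'\le2\nu$.

The second property holds because every term except $\epsilon x/2$ is bounded independently of $R$.

Define $\phi$ by $\phi(0)=0$ and $\phi'(\tau)=\min\{1,(4-|\tau|/q)_+\}$. Then $|\phi|\le4q$, $\phi'$ is $(1/q)$-Lipschitz, and $\phi'=1$ on $[-3q,3q]$.

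Let $m\ge2\epsilon/\alpha$. Let $p$ be a $C^1$ function with $p(0)=0$ and $m/\nu\le p'\le1$, and put $Y=p^{-1}(3q)+2q$. The instance has $w^0=0$ and

$$f=f_0(x)-my+\tfrac12(y-Y)_+^2+\tfrac12(y-u)^2,\qquad g=\int_0^yp+\phi(y-u)\,k(x).\tag{14}$$

Write $D=y-z(w)$.

**Lemma 6.** *For small $\delta$, the following hold.*

*(i) The instance satisfies A1 with a numerical $L_0$ and $\rho=1/4$, and it satisfies A3. The functions $f$ and $g(x,u,\cdot)$ are coercive. The problem is $(6\nu/q)$-regular, and*

$$f(0)-\inf f\le mY+m^2/2+10S\nu B.\tag{15}$$

*(ii) At every $(\epsilon,t)$-KKT point with $t\le\delta$, we have $0<D\le2q$ and $\phi'(\cdot-u)=1$ on $[z,y]$. Moreover,*

$$(1-\alpha)m\le\lambda D\,p'(y')\le(1+\alpha)m\qquad\text{for some }y'\in[z,y].\tag{16}$$

*(iii) If such a point has $\lambda D\ge\alpha\nu/2$, then $\|x\|<R$ and $|\langle U_T,x\rangle|>\ell/2$.*

*Proof.* First consider any $w$ with $c(w)\le2\delta=q^2$. By Lemma 3, $|D|\le2q$ and $D=p(z)+\phi'(z-u)k(x)$. Thus $p(z)\le3q$ and $y\le Y$. Functions of $y-u$ are annihilated by $\partial_u+\partial_y$, so Lemma 3 gives

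$$(\partial_u+\partial_y)(f+\lambda c)=-m+\lambda\big(p(y)-p(z)\big).\tag{17}$$

(i) The gradient of $g$ has Lipschitz constant

$$O\big(1+B/q+\sup\|\nabla k\|+q\sup\|\nabla^2k\|\big)=O(1),$$

and so does the gradient of $f$. The coupling term has curvature at least $-B/q\ge-1/4$ in $y$. Also $c(0)\le k(0)^2\le\delta/8$. Coercivity and (15) follow directly from (14).

For regularity, let $\delta/2\le c\le\delta$. Since $\psi'$ is $\frac94$-Lipschitz, $q^2/4\le c\le\frac98D^2$, so $|D|\ge q/3$. For $\lambda>\Lambda':=6\nu/q$, (17) gives

$$\sqrt2\,\|\nabla f+\lambda\nabla c\|\ge m(2\lambda/\Lambda'-1)>m\lambda/\Lambda'\ge\sqrt2\,\epsilon\lambda/\Lambda'.$$

(ii) At a KKT point, $c\le2\delta$ and (17) is at most $\sqrt2\epsilon\le\alpha m$ in absolute value. Since $p$ is increasing, $D>0$. The mean value theorem gives (16).

With $\tau=y-u$,

$$\partial_u(f+\lambda c)=-\tau+\lambda|k(x)|\big(\phi'(\tau)-\phi'(\tau-D)\big).$$

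Both terms are nonnegative if $\tau\le0$, and both are nonpositive if $\tau\ge D$. So either $|\tau|\le\epsilon$ or $0<\tau<D$. In each case $[\tau-D,\tau]\subset[-3q,3q]$.

(iii) By (ii), $\nabla_x(f+\lambda c)=\nabla f_0+\lambda D\,\nabla k$, and (16) gives $\lambda D\le2\nu$. The choice of $R$ forces $\|x\|<R$.

Suppose $|\langle U_T,x\rangle|\le\ell/2$. Lemma 5(ii) then gives a $j$ with $\langle U_j,\nabla f_0+\lambda D\nabla k\rangle\le\epsilon-3\epsilon$. This contradicts stationarity. ∎

## C.3. The Oracle

**Lemma 7.** *Suppose that, for every $d$ and $U$, all $(\epsilon,t)$-KKT points of (14) with $t\in I$ satisfy $\lambda D\ge\alpha\nu/2$. Then there are oracles as in $\mathcal P$ for which these instances are $a_1S\nu B\,\mathcal N(\nu/q)$-hard. Here $a_1>0$ depends only on $\alpha$.*

*Proof.* Let $f^j$ and $g^j$ be the functions obtained by replacing all columns of $U$ after the $j$th by zero. For a query $w$, let $j$ be the largest index with $|\langle U_j,x\rangle|>\ell/2$. Take $j=0$ if there is none or if $\|x\|\ge2R$.

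By Lemma 5(iii), $f$ agrees with $f^j$ at $w$, and $g$ agrees with $g^{j+1}$. The value and gradient of $g^{j+1}-g^j$ at $w$ are $O(qh+h\ell)$. They are therefore bounded by $b=C\ell$ for a numerical $C$.

Let $\pi=b^2/(b^2+\sigma^2)$. The oracle draws $\xi\sim\mathrm{Bernoulli}(\pi)$ and returns the values and gradients of

$$f^j\qquad\text{and}\qquad g^j+\frac\xi\pi\,(g^{j+1}-g^j).$$

It is exact for $f$. For $g$ it is unbiased, with variances at most $b^2(1-\pi)/\pi=\sigma^2$.

Draw $U$ uniformly. Consider an algorithm with $N\le T/(8\pi)$ calls, and treat its output as query $N+1$. Let $n_i=\min\{T,\xi_1+\dots+\xi_{i-1}\}$. Define a modified run in which, at call $i$, the index $j$ is sought only among the first $n_i$ columns.

Condition on the algorithm's random seed and on all $\xi_i$. By induction, the query $x_i$ of the modified run is a function of $U_1,\dots,U_{n_i}$. Given these columns, each later column is uniform on the unit sphere of a subspace of dimension at least $d-T$. For $l>n_i$, Chebyshev's inequality gives

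$$\mathbb P\big(\|x_i\|<2R,\ |\langle U_l,x_i\rangle|>\ell/2\big)\le\frac{16R^2}{\ell^2(d-T)}.$$

Choose $d$ so large that the union of these at most $(N+1)T$ events has probability at most $1/8$. Outside this union, the true and modified runs coincide. Also $\mathbb P(n_{N+1}=T)\le N\pi/T\le1/8$.

So, with probability at least $3/4$, the output has $\|x\|\ge2R$ or $|\langle U_T,x\rangle|\le\ell/2$. By Lemma 6(iii), it then fails. Averaging gives a fixed $U$ with success probability at most $1/4$. Finally,

$$\frac T{8\pi}\ge\frac{SB}{64Kh\ell}\Big(1+\frac{\sigma^2}{C^2\ell^2}\Big),\qquad\frac B{h\ell}=\frac{\alpha^2}{36}\,\nu B\,\frac{\nu/q}{\epsilon^2},\qquad\ell=\frac{6\epsilon}{\alpha\,(\nu/q)}.\qquad∎$$

## C.4. Proof of Theorem 2

For parts (a) and (b), choose

$$B=\min\Big\{\frac q4,\frac\alpha{20\nu}\Big\},\qquad S=\Big\lfloor\frac\alpha{20\nu B}\Big\rfloor.$$

For $\nu\ge1$ and small $\delta$, this satisfies (12), and $\alpha/40\le S\nu B\le\alpha/20$. By Lemmas 6 and 7, it remains to choose $\nu,m,p$ so that A2 holds and every KKT point has $\lambda D\ge\alpha\nu/2$.

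**Part (a).** Take $\nu=m=1$ and $p(y)=y$. The LL is $\frac34$-strongly convex. By (16), $\lambda D\ge1-\alpha$. By (15), the gap is at most $5q+\frac12+\frac\alpha2\le\Delta$ for small $\delta$.

**Part (b).** Take $\nu=\Lambda q\ge1$, $m=2\epsilon/\alpha$ and $\vartheta=(1-\alpha)^4$. Let $q_-=\sqrt{2(\delta-W)}$, $J=[q_-,q]$ and $J'=[q_-,q+B]$. Define $p$ on $\mathbb R$ by

$$p(0)=0,\qquad p'=m\,\omega(p),\qquad\omega(s)=\frac1\nu+\frac\vartheta\epsilon\min\{\operatorname{dist}(s,J'),\alpha q\}.$$

Since $\omega$ is bounded and Lipschitz, $p$ exists and is $C^1$. For small $\delta$, $m/\nu\le p'\le m+2q\le1$.

*The multiplier is large.* Consider an $(\epsilon,t)$-KKT point with $t\in I$. By Lemma 6(ii), $\partial_yg=p+k$ on $[z,y]$. This function increases from $D$ to $P:=p(y)+k$. Since $c=\int_z^y(p+k)-D^2/2$,

$$D^2/2\le c\le DP-D^2/2\le P^2/2.$$

So $\bar p:=\sqrt{2c}$ satisfies $\bar p\ge D$, and $\bar p=p(y'')+k$ for some $y''\in[z,y]$. Because $-B\le k\le0$, we get $\operatorname{dist}(p(y''),J')\le\operatorname{dist}(\bar p,J)$.

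Let $e=\min\{\operatorname{dist}(\bar p,J),\alpha q\}$. We claim that $\operatorname{dist}(c,I)/\bar p\ge(1-\alpha)e$.

- If $\bar p\in J$, both sides are zero.
- If $\bar p<q_-$, the left side is $(q_-^2-\bar p^2)/(2\bar p)\ge q_--\bar p\ge e$.
- If $\bar p>q$, the left side is $(\bar p^2-q^2)/(2\bar p)$, which increases with $\bar p$. Its value at $q+e$ is $e\big(1-\frac e{2(q+e)}\big)\ge(1-\alpha)e$.

Complementarity and $\bar p\ge D$ now give $\epsilon\ge(1-\alpha)\lambda De$.

The function $\log\omega(p(\cdot))$ is Lipschitz with constant $m\vartheta/\epsilon\le2/\alpha$, and $|y'-y''|\le2q$. For small $\delta$, this gives $\omega(p(y''))\ge(1-\alpha)\,\omega(p(y'))$. Together with (16),

$$(1-\alpha)^2\le\lambda D\,\omega(p(y''))\le\frac{\lambda D}\nu+\frac\vartheta\epsilon\lambda De\le\frac{\lambda D}\nu+(1-\alpha)^3.$$

Hence $\lambda D\ge\alpha(1-\alpha)^2\nu\ge\alpha\nu/2$.

*The gap is at most $\Delta$.* We have $mY=2qm+\int_0^{3q}ds/\omega(s)$. Split the integral into $J'$, the other points within $\alpha q$ of $J'$, and the rest. Using $q-q_-\le2W/q$,

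$$\int_0^{3q}\frac{ds}{\omega(s)}\le(2\Lambda W+\nu B)+\frac{2\epsilon}\vartheta\log\frac{2\Lambda}\epsilon+\frac{3\epsilon}{\vartheta\alpha}.$$

By (7), $2\Lambda W\le2\alpha\Delta$. By (7) and $\vartheta\ge1-4\alpha$, we have $\frac{2\epsilon}\vartheta\log\Lambda\le(1-4\alpha)\Delta$. Also $\nu B+10S\nu B\le\alpha\Delta$.

All other terms in (15) tend to zero with $\delta$, uniformly in $\epsilon\le\delta$. The gap is therefore at most $(1-\alpha)\Delta+o(1)$, which is at most $\Delta$ for small $\delta$.

**Part (c).** Repeat part (b) with $S=1$ and $B=\epsilon q/\nu$. For small $\delta$, (12) holds and $S\nu B\le\alpha/20$, so both arguments are unchanged. The LL has curvature at least $m/\nu-B/q=(m-\epsilon)/\nu>0$. Lemma 7 applies with $S\nu B=\epsilon q\ge\epsilon^2$. ∎

## C.5. Proof of Corollary 1

For the general and strictly convex classes, Theorem 1(c) gives the upper bounds. For the lower bounds, apply Theorem 2(c) with $\Lambda=e^{(1-8\alpha)\Delta/(2\epsilon)}$. Let $\epsilon\to0$ and then $\alpha\to0$.

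Now let the LL be $\mu$-strongly convex. If $c\ge\delta/2$, Lemma 3 gives

$$\|\nabla c\|\ge\mu\|y-z\|\ge\kappa:=\mu\sqrt{\delta/(L+1/\gamma)}.$$

If $f\le f(w^0)$, then $\|\nabla f\|\le G:=\sqrt{2L\Delta}$. Take $\Lambda=\max\{1,(G+1)/\kappa\}=O(\delta^{-1/2})$. For $\lambda>\Lambda$,

$$\|\nabla f+\lambda\nabla c\|\ge\lambda\kappa-G>\lambda(\kappa-G/\Lambda)\ge\epsilon\lambda/\Lambda.$$

So the problem is $\Lambda$-regular. Theorems 1(a) and 2(a) give $N^\star=\tilde\Theta(\mathcal N(\delta^{-1/2}))$, and setting $\delta=\epsilon$ yields the stated rates. ∎
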